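# Efficient Estimation of Large Kronecker Structured Shape Matrices from the Sample Covariance Matrix Alone under Compound Gaussian Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust estimators of scatter reweight the snapshots one by one, so they cannot be used once the snapshots have been summed into a sample covariance matrix (SCM). We determine how much robustness can be recovered from that sum. Consider $K$ independent complex compound Gaussian snapshots of dimension $m\to\infty$, with $K/m\to c\in(0,\infty)$ and a fixed texture law subject to no moment condition. We give an exact formula for the limiting fraction of the Fisher information on the shape that the SCM retains. The resulting Cramér-Rao bound is strictly below the misspecified bound of the Gaussian model unless the data are Gaussian. It tends to the matched bound as $c\to0$ and to the misspecified one as $c\to\infty$. Whatever the tails, an SCM of $K\ge m$ snapshots is worth at least $m/3$ Gaussian snapshots. For Kronecker products of two linearly structured factors of comparable sizes, we construct an estimator that sees only the SCM, does not know the texture law, and has an asymptotically Gaussian error at the new bound. The linear structures and the condition numbers are arbitrary, and $K$ may be smaller than $m$.

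**Index Terms**—Kronecker product, shape matrix, sample covariance matrix, compound Gaussian distributions, misspecified models, Fisher information, random matrices.

## I. INTRODUCTION

Separable models in array processing lead to scatter matrices $A\otimes B$ whose factors lie in known linear spaces, such as the Toeplitz matrices. For Gaussian data, a weighted fit of this Kronecker product (KP) to the SCM is asymptotically efficient [2], [3].

For heavy-tailed data [4], robust structured estimators [5], [6] and semiparametric estimators [7] assign a weight to each snapshot. Mériaux, Ren, Breloy, El Korso and Forster [1] fit the KP structure to an unstructured M-estimate, and point out that this suits applications such as radio astronomy, where only an intermediate matrix is kept. In fixed dimension they show that a matched M-estimate leads to the Cramér-Rao bound (CRB). The SCM leads to the misspecified bound (MCRB), which is inflated by a kurtosis factor $\sigma_1$ that can be arbitrarily large. The matrix that a correlator delivers, however, is the SCM. Is the factor $\sigma_1$ lost when the snapshots are summed, or only when their sum is processed as if it were Gaussian?

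We answer this question for compound Gaussian data when $K$ is proportional to $m$. In this regime strong snapshots leave a trace in the eigenspaces of the SCM, and reweighting eigenvalues does part of the work of reweighting snapshots. We obtain three results.

- The SCM is asymptotically worth $\eta K$ Gaussian snapshots, with $\eta$ given by (4). Revealing the textures does not increase this number (Theorem 3).
- For KP factors of comparable sizes with any linear structures, a function of the SCM attains this information without knowing the texture law (Theorems 2 and 4).
- For every non-Gaussian law, $\eta>1/\sigma_1$. The worst case over all texture laws is $1-c+c^2/3$ for $c\le1$ and $1/(3c)$ for $c\ge1$ (Theorem 5). A corresponding lower bound holds in every finite dimension (Proposition 1).

For example, with $K/m\to1.4$ and one percent of very strong impulses, the MCRB corresponds to an efficiency of $1\%$, whereas $\eta$ exceeds $96\%$.

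Formula (4) is a multiplicative analogue of Voiculescu's free Fisher information [8], which Shiber [9] related to the classical information of invariant ensembles defined by a potential. Convergence of classical to free information is not automatic, and can fail for tuples of matrices [10]. Here it follows from a monotonicity property of the conditional score. The limiting score is a Hilbert transform, of the form found by Ledoit and Péché for precision matrix shrinkage under bounded spectra [11, Theorem 1.5]. Related spectral corrections occur in matrix denoising [12] and in spiked models with invariant noise [13]. To our knowledge, neither the information in a heavy-tailed SCM nor an estimator attaining it was known.

Section II sets up the problem and Section III describes the estimator. Sections IV and V establish its asymptotic distribution and its efficiency. Section VI compares the new bound with the matched and mismatched ones, Section VII treats impulsive noise, and Section VIII concludes. The lemmas are proved in the appendices.

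We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\mathbb H_k$ for the real Euclidean space of $k\times k$ Hermitian matrices, and $X^\circ$ for the traceless part of $X$. The orthogonal projector onto a subspace $\mathcal F$ is $\Pi_{\mathcal F}$. A random Hermitian matrix is called *invariant* if unitary conjugation preserves its law. For matrices, $O_P$ refers to the Frobenius norm, and $\tilde O(x)$ means $O_P(x\log^C m)$ for some constant $C$. Constants may change from line to line.

## II. BACKGROUND AND PROBLEM SETUP

### A. Compound Gaussian Distributions

The snapshots are
$$y_k=\sqrt{\tau_k}\,R_e^{1/2}z_k\in\mathbb C^m,\qquad k=1,\dots,K,\tag{1}$$
where $m\ge2$, $R_e\succ0$, $z_k\sim\mathcal{CN}(0,I)$, the textures $\tau_k$ have law $\nu$ on $(0,\infty)$, and all these variables are independent. This covers the Gaussian, $t$- and K-distributions. Put $\sigma_1=\mathbb E\tau^2/(\mathbb E\tau)^2$, with $\sigma_1=\infty$ if $\mathbb E\tau^2=\infty$.

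Only the SCM is observed. With $Z=[z_1,\dots,z_K]$ and $D=\operatorname{diag}(\tau_k)$, we normalize it and whiten it as
$$S=\frac1m\sum_k y_ky_k^H,\qquad W=R_e^{-1/2}SR_e^{-1/2}=\frac1m ZDZ^H.\tag{2}$$
The matrix $W$ is invariant and almost surely has rank $K_0=\min(K,m)$.

Let $m\to\infty$ and $K/m\to c\in(0,\infty)$, with $\nu$ fixed. By the Marchenko-Pastur theorem, which needs no moment of $\nu$ [14], the empirical spectral distribution $\mu_m$ of $W$ converges weakly in probability to a probability measure $\mu$. Its transform $g(z)=\int(x-z)^{-1}d\mu(x)$ satisfies
$$z=-\frac1{g(z)}+c\int\frac{\tau\,d\nu(\tau)}{1+\tau g(z)},\qquad\operatorname{Im}z>0.\tag{3}$$
Set $r=\min(c,1)$. By Lemma 1, $\mu$ has mass $1-r$ at zero and a density $\rho$ on $(0,\infty)$. Our central quantities are
$$\Phi=\frac{1-(1-r)^3}{3}+\frac{4\pi^2}{3}\int_0^\infty x^2\rho(x)^3\,dx,\qquad \eta=\eta(c,\nu)=\frac\Phi c.\tag{4}$$
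They do not change if the textures are multiplied by a constant. For $t>0$ we also use
$$\varphi_t(x)=\frac{x}{x+t},\quad P_t=\varphi_t(W),\quad Q_t=I-P_t,\quad a_m(t)=\frac{\operatorname{Tr}P_t}{m},\quad a(t)=\int\varphi_t\,d\mu.\tag{5}$$

### B. Cramér-Rao Bounds

Perturb $R_e$ in the direction $R_e^{1/2}HR_e^{1/2}$, with $H\in\mathbb H_m$. The score of the complete data $(y_k,\tau_k)_k$ is $\operatorname{Tr}(H\Gamma)$, where $\Gamma=ZZ^H-KI$. It has variance $K\|H\|_F^2$.

The score of a statistic is the conditional expectation of the complete score [15, Sec. 25.5.2]. The scores of $S$ and of $(S,D)$ are therefore given by
$$\Xi=\mathbb E[\Gamma\mid W],\qquad\Xi_D=\mathbb E[\Gamma\mid W,D].$$
Both matrices are invariant. By Lemma 3, the information in $S$ has the form
$$\mathbb E\,[\operatorname{Tr}(H\Xi)]^2=J\|H^\circ\|_F^2+J'\frac{(\operatorname{Tr}H)^2}{m},\qquad J=\frac{\mathbb E\|\Xi^\circ\|_F^2}{m^2-1},\tag{6}$$
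with $J'\le K$. There is no cross term, because $\mathbb E[\Xi^\circ\operatorname{Tr}\Xi]$ is traceless and commutes with all unitary matrices. The same formula holds for $\Xi_D$ with a constant $J_D$, and $J\le J_D\le K$.

Thus $J$ is the number of Gaussian snapshots that $S$ is worth for estimating the shape. For Gaussian data, $J=K$.

### C. Problem Setup

Let $m=np$ and $R_e=A_e\otimes B_e$. The positive definite factors belong to known real subspaces $\mathcal L_A\subset\mathbb H_n$ and $\mathcal L_B\subset\mathbb H_p$, of dimensions $n_A$ and $n_B$. Since $\nu$ is unknown, only the shape, that is $R_e$ up to scale, is identifiable.

Let $\mathcal E_A$ be the space of traceless elements of $A_e^{-1/2}\mathcal L_AA_e^{-1/2}$, and define $\mathcal E_B$ likewise. The space $\mathcal E=\mathcal E_A\otimes I+I\otimes\mathcal E_B$ has dimension $d=n_A+n_B-2$, which we assume positive. Every structured $R\succ0$ has a unique representation
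$$R\propto R_e^{1/2}\big[(I+X_A)\otimes(I+X_B)\big]R_e^{1/2},\qquad\theta(R):=X_A\otimes I+I\otimes X_B\in\mathcal E.\tag{7}$$
We measure the shape error of an estimate $\hat R$ by $\theta(\hat R)$. In these coordinates:

- the matched CRB for the raw snapshots is $(1+O(1/m))I_d/K$ [1, Proposition 1];
- the MCRB of the Gaussian model is $\sigma_1I_d/K$ [1, Proposition 3];
- the CRB for the SCM is $I_d/J$, by (6).

Our results on estimation use the following regime.

**(H)** $n,p\to\infty$, the ratios $n/p$ and $p/n$ are bounded, $K/m\to c\in(0,\infty)$, and $\nu$ is fixed. The sequences $\mathcal L_A,\mathcal L_B,A_e,B_e$ are arbitrary.

## III. PROPOSED ALGORITHM

The estimator consists of a robust pilot, a spectral correction and a projection. Let $\mathcal T=\mathbb H_n\otimes I+I\otimes\mathbb H_p$, so that $\exp\mathcal T$ is the set of positive definite KP matrices. Let $\mathcal T_0$ be its traceless subspace. The projector $\Pi_0=\Pi_{\mathcal T_0}$ is computed by two partial traces. With $\delta=m^{-1/4}$, assumption (H) gives
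$$\dim\mathcal T\le Cm,\qquad\|H\|\le(n^{-1}+p^{-1})^{1/2}\|H\|_F\le C\delta\|H\|_F\quad(H\in\mathcal T).\tag{8}$$

### A. Step 1: KP structured pilot

With $\beta=K_0/(2m)$, set
$$\hat R_0=\arg\min_{R\in\exp\mathcal T}\ \log|S+R|-(1-\beta)\log|R|.\tag{9}$$
This cost has the form of a matrix-variate $t$ negative log-likelihood. It is geodesically convex in the sense of [16], so its local minimizers are global. If there is no unique minimizer, the output of the algorithm is arbitrary.

### B. Step 2: adaptive spectral correction

Fix a sequence $(t_j)$ dense in $(0,\infty)$, and let $N=\lceil\log m\rceil$. For $j,k\le N$, compute $\hat P_j=\varphi_{t_j}(\hat R_0^{-1/2}S\hat R_0^{-1/2})$, $\hat a_j=\operatorname{Tr}\hat P_j/m$, and
$$\hat v_j=\hat a_j(1-\hat a_j),\quad\hat F_{jk}=\frac{\operatorname{Tr}(\hat P_j\hat P_k)}m-\hat a_j\hat a_k,\quad\hat\alpha=\Big(\hat F+\frac IN\Big)^{-1}\hat v,\quad\hat\kappa=\hat\alpha^T\hat v.\tag{10}$$
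Then update the pilot by
$$\Delta=\frac1{\hat\kappa}\Pi_0\sum_j\hat\alpha_j\hat P_j,\qquad\hat A_1\otimes\hat B_1=\hat R_0^{1/2}e^\Delta\hat R_0^{1/2}.\tag{11}$$

*Remark.* Equation (10) estimates the unknown score by a spectral form of score matching [17]. Equation (11) is a one-step update of the kind used in adaptive estimation [18].

### C. Step 3: covariance fitting

Solve the linear least-squares problem
$$\hat A=\arg\min_{A\in\mathcal L_A}\big\|\hat A_1^{-1/2}(A-\hat A_1)\hat A_1^{-1/2}\big\|_F,\tag{12}$$
define $\hat B$ in the same way, and return $\hat R=\hat A\otimes\hat B$. This is the weighted fitting of [1], [2], applied to each factor.

## IV. ASYMPTOTIC BEHAVIOR OF THE PROPOSED METHOD

We start with two reductions. The algorithm is equivariant under congruence by an invertible KP matrix, provided the two linear structures are transformed along with $S$. Indeed, two KP square-root factors of the same matrix differ by a unitary KP matrix, and conjugation by the latter commutes with $\Pi_0$. We may therefore take $A_e=I$ and $B_e=I$.

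Next, let $t_0$ be the solution of $a_m(t_0)=\beta$. It converges in probability to the solution of $a(t)=r/2$, which we may take to be $1$ by rescaling $\nu$. Scaling $S$ does not affect $\theta(\hat R)$, so we run the algorithm on $\bar W=W/t_0$. This matrix is invariant, and its spectral distribution also tends to $\mu$. In this section $P_t$, $Q_t$, and the quantities $P_t(H)$, $Q_t(H)$, $L_t$ of Lemma 2 are computed from $\bar W$.

**Theorem 1.** Under (H) and the above normalization, with probability tending to one, (9) has a unique minimizer $e^{\hat H}$. Moreover, $\|\hat H\|_F=O_P(1)$.

*Proof.* We use local strong convexity, as is done for the matrix normal likelihood in [19]. Let $f(H)=\log|\bar W+e^H|-(1-\beta)\operatorname{Tr}H$. Direct differentiation and Lemma 2 give
$$\frac{d}{du}f(uH)=-\operatorname{Tr}\big(H(P_1(uH)-\beta I)\big),\qquad\frac{d^2}{du^2}f(uH)=\operatorname{Tr}\big(HP_1(uH)HQ_1(uH)\big)\ge0.\tag{13}$$
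The matrix $P_1-\beta I$ is invariant and traceless, with Frobenius norm at most $\sqrt m$. By Lemma 3 and (8), $\omega:=\|\Pi_{\mathcal T}(P_1-\beta I)\|_F=O_P(1)$.

Both $\beta(1-\beta)$ and $\operatorname{Tr}(P_1Q_1)/m$ have positive limits. Lemmas 2 and 4 and (8) thus give a constant $\gamma>0$ such that, with probability tending to one,
$$\operatorname{Tr}\big(HP_1(H')HQ_1(H')\big)\ge\gamma\|H\|_F^2\quad\text{for all }H,H'\in\mathcal T\text{ with }\|H'\|_F\le\log m.\tag{14}$$
Along any ray with unit direction, the derivative of $f$ at distance $u$ is then at least $-\omega+\gamma\min(u,\log m)$. When $\omega<\gamma\log m$, it follows that $f$ attains its minimum, and that all minimizers have norm at most $\omega/\gamma$.

Let $e^{\hat H}$ be a minimizer, and write another one as $e^{\hat H/2}e^He^{\hat H/2}$ with $H\in\mathcal T$. By (13) applied to $e^{-\hat H/2}\bar We^{-\hat H/2}$, the cost is convex along $u\mapsto e^{\hat H/2}e^{uH}e^{\hat H/2}$. It is therefore constant on $[0,1]$, and (14) forces $H=0$. ∎

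**Theorem 2.** Under (H), $\hat R$ is positive definite with probability tending to one, and $m\hat\kappa/K\to\eta$ in probability. On an extension of the probability space, there is a standard Gaussian vector $\mathsf g$ of $\mathcal E$ such that
$$\big\|\sqrt{K\eta}\;\theta(\hat R)-\mathsf g\big\|_F=o_P(\sqrt d).\tag{15}$$
In particular, $\sqrt{K\eta}\,\theta(\hat R)$ converges in law to $\mathcal N(0,I_d)$ in orthonormal coordinates if $d$ is fixed. If $d\to\infty$, then $K\eta\|\theta(\hat R)\|_F^2/d\to1$ in probability.

*Proof.* Define $v,F,\alpha,\kappa$ by (10) with $P_{t_j}$ in place of $\hat P_j$. They depend only on the spectrum of $\bar W$. Since $F\succeq0$, we have $\|\alpha\|_1\le N^2$, and likewise for $\hat\alpha$. Put
$$\psi=\sum_j\alpha_j\varphi_{t_j},\qquad V=\alpha^TF\alpha=\|\psi(\bar W)^\circ\|_F^2/m.$$

*1) Estimation of the score.* We claim that
$$\kappa\to\Phi\quad\text{and}\quad V\to\Phi\quad\text{in probability}.\tag{16}$$
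We have $V\le\kappa$ and
$$\kappa=\max_{x\in\mathbb R^N}\ \big(2x^Tv-x^TFx-\|x\|^2/N\big).$$
Take a fixed, finitely supported $x$, and let $\varphi=\sum x_j\varphi_{t_j}$. The expression in parentheses tends to $2\int s\varphi\,d\mu-\operatorname{Var}_\mu\varphi$, with $s$ as in Lemma 1. That lemma gives $\kappa\ge\Phi-o_P(1)$.

For the converse, consider the function $\zeta$ of Lemma 5, which is defined from the original $W$. Cover the intervals $[t_j/2,2t_j]$, $j\le N$, by grids of mesh $\delta$ in $\log t$. The maximum of $\zeta^2$ over these $O(N/\delta)$ points has expectation $O(N\delta^3)$. The derivative bound in Lemma 5 and $t_0\to1$ then give $\max_j|\zeta(t_0t_j)|=O_P(\delta)$.

Now $\varphi_{t_j}(\bar W)=\varphi_{t_0t_j}(W)$, and $\mathbb E(\operatorname{Tr}\Xi_D)^2\le Km$. By the Cauchy-Schwarz inequality and Lemma 6,
$$\kappa=\alpha^Tv=m^{-2}\operatorname{Tr}\big(\psi(\bar W)^\circ\,\Xi_D\big)+\tilde O(\delta)\le\sqrt{V(\Phi+o_P(1))}+o_P(1).$$
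Together with $V\le\kappa$ and $\kappa\ge\Phi-o_P(1)$, this proves (16).

*2) Expansion of Step 2.* We have $\hat P_j=P_{t_j}(\hat H)$ and $\|\hat H\|=O_P(\delta)$. By Lemma 2, the entries of $\hat v-v$ and $\hat F-F$ are uniformly $O_P(\delta)$. The inverses in (10) have norm at most $N$, so $\|\hat\alpha-\alpha\|_1$ and $|\hat\kappa-\kappa|$ are $\tilde O(\delta)$. This proves the assertion on $\hat\kappa$.

Lemmas 2 and 4 give, uniformly in $j\le N$,
$$\Pi_0\hat P_j=\Pi_0P_{t_j}-v_j\Pi_0\hat H+O_P(\delta).$$
Lemma 3 gives $\max_j\|\Pi_0P_{t_j}\|_F=O_P(\sqrt N)$. Substituting in (11), we obtain
$$\Pi_0\hat H+\Delta=G+\tilde O(\delta),\qquad G:=\kappa^{-1}\Pi_0\psi(\bar W),\tag{17}$$
where $G=O_P(1)$ by Lemma 3 and (16).

Write $G=G_A\otimes I+I\otimes G_B$ with traceless factors, and decompose $\Pi_0\hat H$ and $\Delta$ in the same way. Passing to a factor divides Frobenius norms by at least $\sqrt p\asymp\delta^{-1}$. Hence $G_A,\hat H_A,\Delta_A$ are $O_P(\delta)$. Normalizing $\hat A_1$ to have determinant one, we get
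$$\hat A_1=e^{\hat H_A/2}e^{\Delta_A}e^{\hat H_A/2}=I+G_A+\tilde O(\delta^2).$$

*3) Expansion of Step 3.* Since $I$ is feasible in (12), $\hat A-I=O_P(\delta)$. In particular, $\hat A\succ0$ with probability tending to one. Write $\hat A=\lambda I+X$, with $X\in\mathcal E_A$ and $\lambda=1+O_P(\delta)$. With $M=\hat A_1^{-1}$, the normal equations imply
$$\Pi_{\mathcal E_A}(MXM)=\Pi_{\mathcal E_A}\big[G_A+(M-M^2-G_A)+(1-\lambda)(M^2-I)\big].$$

The matrices $G_A$, $M-M^2-G_A$ and $M^2-I$ are $O_P(\delta)$, $\tilde O(\delta^2)$ and $O_P(\delta)$, respectively. Set the last two to zero when (9) has no unique minimizer. All three are then invariant, because conjugating $\bar W$ by $U\otimes I$ conjugates them by $U$. By Lemma 3, projection onto $\mathcal E_A$ multiplies their norms by $O_P(\sqrt d/n)$.

The left side of the normal equations is $X+O_P(\delta)\|X\|_F$. Consequently,
$$X/\lambda=\Pi_{\mathcal E_A}G_A+\tilde O(\delta^2\sqrt d/n).$$
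The same argument applies to $\hat B$, and (7) yields
$$\theta(\hat R)=\kappa^{-1}\Pi_{\mathcal E}\psi(\bar W)+\tilde O\big(\delta\sqrt{d/m}\big).\tag{18}$$

*4) Gaussian approximation.* We use [20, Theorem 2]. Let $U$ be Haar unitary, $\Lambda$ real, diagonal and nonscalar, and $H_1,\dots,H_d\in\mathbb H_m$ orthonormal and traceless. Then the vector with entries $\sqrt{m^2-1}\operatorname{Tr}(H_iU\Lambda U^H)/\|\Lambda^\circ\|_F$ is within $L^1$-Wasserstein distance
$$8\sqrt m\,\frac{\|\Lambda^\circ\|^2}{\|\Lambda^\circ\|_F^2}\sum_i\|H_i\|^2$$
of $\mathcal N(0,I_d)$.

Apply this to $\psi(\bar W)$ and a basis of $\mathcal E$, conditionally on the spectrum. On the event $V\ge\Phi/2$, the distance is $O(N^4d/m)=o(\sqrt d)$ by (8). There is therefore a coupling with
$$\sqrt{(m^2-1)/(mV)}\;\Pi_{\mathcal E}\psi(\bar W)=\mathsf g+o_P(\sqrt d).$$
Combining this with (16), (18) and $K\eta/m\to\Phi$ proves (15). ∎

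## V. STATISTICAL EFFICIENCY OF THE METHOD

We now show that no other use of the SCM does better. The first result involves no structure.

**Theorem 3.** Let $m\to\infty$ and $K/m\to c\in(0,\infty)$. For every fixed law $\nu$ on $(0,\infty)$,
$$\lim J/K=\lim J_D/K=\eta(c,\nu).$$

*Proof.* Lemma 6 gives $\limsup J_D/m\le\Phi$. For the lower bound, let $\varphi$ be a fixed linear combination of the $\varphi_{t_j}$. Expanding $\|\Xi^\circ-m\varphi(W)^\circ\|_F^2\ge0$, we find
$$m^{-3}\mathbb E\|\Xi^\circ\|_F^2\ge2m^{-2}\mathbb E\operatorname{Tr}\big(\varphi(W)\Xi^\circ\big)-\mathbb E\operatorname{Var}_{\mu_m}\varphi.$$
Since $\mathbb E|\operatorname{Tr}\Xi|\le\sqrt{Km}$, replacing $\Xi^\circ$ by $\Xi$ on the right costs $O(1/m)$. Replacing $\Xi$ by $\Xi_D$ then leaves the expectation unchanged. By Lemmas 5 and 1, the right side tends to $2\int s\varphi\,d\mu-\operatorname{Var}_\mu\varphi$, whose supremum is $\Phi$. Thus $\liminf J/m\ge\Phi$, and $J\le J_D$ finishes the proof. ∎

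For $\theta\in\mathcal E$ near zero, let $R_\theta$ be the matrix defined by (7) with proportionality constant one. Choose an orthonormal basis $(H_i)$ of $\mathcal E$ whose elements lie in $\mathcal E_A\otimes I$ or in $I\otimes\mathcal E_B$. Let $\Theta$ be the cube $|\theta_i|\le h$, where $h=K^{-1/2}\log m$.

**Theorem 4.** Under (H), every estimator $\hat\theta$ based on $S$ satisfies
$$\sup_{\theta\in\Theta}\mathbb E_{R_\theta}\|\hat\theta-\theta\|_F^2\ge(1-o(1))\frac d{K\eta}.$$
This remains true if $\hat\theta$ may also use $\nu$, the textures and the center $R_e$. Hence $\hat R$ is asymptotically efficient, in the sense that its Gaussian approximation (15) attains both this bound and the CRB for the SCM.

*Proof.* On $\Theta$, the matrices $X_A$ and $X_B$ have norm $O(\delta\log m)$. After whitening by a square-root factor of $R_\theta$, the derivative $\partial R_\theta/\partial\theta_i$ is therefore $H_i+o(1)$ in Frobenius norm, uniformly in $i$ and $\theta$. By (6) for $\Xi_D$ and Theorem 3, the information on $\theta_i$ in $(S,D)$ is at most $K\eta+o(K)$.

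Give the coordinates independent priors with density $h^{-1}\cos^2(\pi\theta_i/2h)$. Each has information $\pi^2/h^2=o(K)$. We apply the van Trees argument [21], assuming without loss that $\hat\theta\in\Theta$. Integration by parts in the complete Gaussian model shows that $\hat\theta_i-\theta_i$, multiplied by the sum of the data score and the prior score, has expectation one. Conditioning on $(S,D,\theta)$ replaces the data score by that of $(S,D)$. The Cauchy-Schwarz inequality then gives $\mathbb E(\hat\theta_i-\theta_i)^2\ge1/(K\eta+o(K))$. Sum over $i$. ∎

## VI. BETWEEN THE MATCHED AND MISMATCHED BOUNDS

### A. Finite-Sample Bounds

The first term of (4) does not depend on the textures. It comes from an exact distribution-free property of the SCM. The *flag* of linearly independent vectors $x_1,x_2,\dots$ is the sequence of subspaces $\operatorname{span}(x_1,\dots,x_k)$.

**Proposition 1.** Let $m\ge2$, $K\ge1$ and $\nu$ be arbitrary. Given $S$, draw $K_0$ independent vectors from $\mathcal{CN}(0,S)$. Their flag has the same unconditional law as that of $K_0$ independent $\mathcal{CN}(0,R_e)$ vectors. Consequently,
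$$J\ge\frac{m^3-(m-K_0)^3-K_0}{3(m^2-1)},\tag{19}$$
and in particular $J\ge m/3$ for $K\ge m$. Moreover, $J/K$ is nonincreasing in $K$.

*Proof.* After whitening by $R_e$, the new vectors are almost surely linearly independent, and their joint law is unitarily invariant. The unitary group acts transitively on flags, so it has only one invariant law on them. This proves the first assertion.

The flag is generated from $S$ without using $R_e$, so its information is at most that of $S$. To compute it, take the QR factorization $[z_1,\dots,z_{K_0}]=UT$. The factor $T$ is independent of $U$, and $\mathbb E\,TT^H=\operatorname{diag}(m+K_0-2k+1)$. The score matrix of the flag is thus
$$\sum_{k\le K_0}(m+K_0-2k+1)u_ku_k^H-K_0I.$$
Its eigenvalues are $m-2k+1$ for $k\le K_0$, and $-K_0$ with multiplicity $m-K_0$. They sum to zero, and their squares sum to $[m^3-(m-K_0)^3-K_0]/3$. This gives (19).

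For the last assertion, write $J=J(K)$ and fix a traceless unit $H$. Let $f_j$ be the score, in direction $H$, of the SCM without snapshot $j$. That SCM and $y_j$ are independent and together determine $S$, so
$$\mathbb E\Big[\sum_jf_j\,\Big|\,S\Big]=(K-1)\operatorname{Tr}(H\Xi).$$
For centered functions of $K$ independent variables, with $f_j$ not depending on the $j$-th, the variance drop inequality of [22] states that $\mathbb E(\sum f_j)^2\le(K-1)\sum\mathbb Ef_j^2$. As in [22], we conclude that $(K-1)^2J(K)\le(K-1)KJ(K-1)$. ∎

### B. Asymptotic Comparison

**Theorem 5.** The efficiency $\eta(c,\nu)$ has the following properties.

(i) For each $c$, $\inf_\nu\eta(c,\nu)=[1-(1-r)^3]/(3c)$.

(ii) It is nonincreasing in $c$, with limit $1$ as $c\to0$ and limit $1/\sigma_1$ as $c\to\infty$.

(iii) If $\nu$ is not a point mass, then $\eta(c,\nu)>1/\sigma_1$ for all $c\in(0,\infty)$.

*Proof.* We use the functions $b$ and $s$ of Lemma 1.

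(i) The lower bound is immediate from (4). If $\log\tau$ has a density bounded by $\epsilon$, then (21) gives
$$\operatorname{Im}b\le c\epsilon\int_0^\infty\frac{\operatorname{Im}g}{|1+\tau g|^2}d\tau=c\epsilon\arg g\le\pi c\epsilon.$$
Thus $x\rho(x)\le c\epsilon$, and the integral in (4) is at most $c^2\epsilon^2$. Let $\epsilon\to0$.

(ii) Monotonicity and $\eta\le1$ follow from Theorem 3, Proposition 1 and $J\le K$. The limit at zero follows from (i), and the limit at infinity is Lemma 7.

(iii) Since $\eta>0$, we may assume $\sigma_1<\infty$ and normalize $\mathbb E\tau=1$. The first two moments of $\mathbb E\mu_m$ tend to $c$ and $c^2+c\sigma_1$. Hence $\mu$ has mean $c$ and variance at most $c\sigma_1$.

Multiply the last identity of (20) by $t$ and let $t\to\infty$. This gives $\int s(x)(x-c)\,d\mu=c$. By Cauchy-Schwarz, $c^2\le\Phi c\sigma_1$, that is, $\eta\ge1/\sigma_1$.

Equality requires $s(x)=\gamma(x-c)$ almost everywhere under $\mu$, for some $\gamma>0$. Then (20) reads
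$$a(1-a)=\gamma\big(c(1-a)-ta\big).$$
Substituting $t=(1-a)/g$, where $g=g(-t)$, we obtain $a=cg/(1+g/\gamma)$. Comparison with (21) gives
$$\int\frac{\tau\,d\nu(\tau)}{1+\tau g}=\frac1{1+g/\gamma}$$
for an interval of values of $g$. By uniqueness of the Stieltjes transform, $\nu$ is a point mass. ∎

*Remark.* There is no conflict with [1]. The MCRB constrains only a restricted class of estimators, and the fixed-dimension analysis of [1] agrees with the limit $c\to\infty$ in (ii).

## VII. EXAMPLE: IMPULSIVE NOISE

Let $\tau$ equal $L$ with probability $\epsilon$ and $1$ otherwise. Assume $1\le c<1/\epsilon$. As $L\to\infty$, we have $1/\sigma_1\to\epsilon$, whereas
$$\liminf_{L\to\infty}\eta\ge(1-\epsilon)(1-\epsilon c)^2.$$

To see this, put $\omega=1-\epsilon c$ and $c'=c(1-\epsilon)/\omega\ge1$. By (21) and $\epsilon c<1$, the value $g(-t)$ stays away from zero. It therefore tends to the unique positive root of
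$$\omega-tg=c(1-\epsilon)\frac g{1+g}.$$
Thus $\mu$ converges vaguely to $\omega\mu'$, where $\mu'$ corresponds to the ratio $c'$ and the constant texture $\omega$. That model is Gaussian, so $\Phi=c'$ for $\mu'$ by Theorem 3. The convex functional $\int x^2\rho^3$ is lower semicontinuous under vague convergence. Hence
$$\liminf\Phi\ge\tfrac13+\omega^3\big(c'-\tfrac13\big)\ge\omega^3c',$$
which is the claim.

For $\epsilon=0.01$ and $c=1.4$, the lower bound exceeds $0.96$. For large $L$, the asymptotic error variance of $\hat R$ is then more than 96 times smaller than the Gaussian MCRB, and within $4\%$ of the CRB for the raw snapshots.

## VIII. CONCLUSION

For compound Gaussian data with $K$ proportional to $m$, the information on the shape that survives in the SCM is given by (4). Unless the data are Gaussian, it exceeds what the Gaussian MCRB suggests, and it stays positive however heavy the tails are. For Kronecker factors of comparable sizes with arbitrary linear structures, it is attained adaptively, in the distributional sense of Theorem 2. Strongly unbalanced factors and elliptical laws that are not compound Gaussian are not covered.

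## APPENDIX A: THE LIMITING SCORE

**Lemma 1.** The function $b(z)=1+zg(z)$ satisfies $|b|\le\sqrt c$. The measure $\mu$ has mass $1-r$ at zero and a density $\rho$ on $(0,\infty)$. Define $s(x)=1-2\operatorname{Re}b(x+i0)$ for $x>0$, and $s(0)=-r$. Then
$$\int s\,d\mu=0,\qquad\int s^2d\mu=\Phi,\qquad\int s\varphi_t\,d\mu=a(t)(1-a(t)).\tag{20}$$
A function in $L^2(\mu)$ orthogonal to all $\varphi_{t_j}$ vanishes $\mu$-almost everywhere on $(0,\infty)$. Moreover,
$$\sup_{\varphi\in\operatorname{span}(\varphi_{t_j})}\Big(2\int s\varphi\,d\mu-\operatorname{Var}_\mu\varphi\Big)=\Phi.$$

*Proof.* Put $q=\tau g/(1+\tau g)$. Equation (3) and its imaginary part give
$$b=c\int q\,d\nu,\qquad c\int|q|^2d\nu\le1.\tag{21}$$
Hence $|b|\le\sqrt c$. It follows that $g$ is locally bounded away from zero, so $\mu$ has a density on $(0,\infty)$. The boundary values of $b$ exist almost everywhere and have imaginary part $\pi x\rho(x)$.

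By continuity, (21) also holds at $z=-t$, where $b(-t)=a(t)\le c$. Note that $a(0+)=\mu((0,\infty))$. If $\mu(\{0\})>0$, then $g(-t)\to\infty$ as $t\to0$, so $a(0+)=c<1$. Otherwise $a(0+)=1\le c$. In both cases $a(0+)=r$.

The functions $b^k$ are bounded and analytic off $[0,\infty)$, and real on the negative axis. Apply Cauchy's formula on a keyhole contour with kernel $(z+t)^{-1}-(z+T)^{-1}$, and let $T\to\infty$. Since $a(T)\to0$ and $|\operatorname{Im}b^k|\le Cx\rho$ on the cut, we obtain
$$a(t)^k=\frac1\pi\int_0^\infty\frac{\operatorname{Im}[b(x+i0)^k]}{x+t}\,dx.$$
With $b_1=\operatorname{Re}b(x+i0)$, the cases $k=2,3$ read
$$a^2=\int2b_1\varphi_t\rho\,dx,\qquad a^3=\int(3b_1^2-\pi^2x^2\rho^2)\varphi_t\rho\,dx.$$
The first equation gives the last identity of (20). Letting $t\to0$ gives $\int2b_1\rho=r^2$ and $3\int b_1^2\rho=r^3+\pi^2\int x^2\rho^3$. Therefore $\int s\,d\mu=r-r^2-r(1-r)=0$, and
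$$\int s^2d\mu=(1-r)r^2+r-2r^2+\frac43r^3+\frac{4\pi^2}3\int x^2\rho^3\,dx=\Phi.$$

If $f$ is orthogonal to all $\varphi_{t_j}$, the Stieltjes transform of $xf(x)\,d\mu(x)$ vanishes, so $f=0$ on $(0,\infty)$. Thus the constants and the $\varphi_{t_j}$ span a dense subspace of $L^2(\mu)$. The last assertion follows, since the expression to be maximized equals $\Phi-\operatorname{Var}_\mu(s-\varphi)$. ∎

## APPENDIX B: PERTURBATION AND INVARIANCE

The following lemmas hold for general matrices $W\succeq0$, with $P_t$, $Q_t$ and $a_m$ defined by (5). No bound on $\|W\|$ enters, which is why the textures need no moments.

**Lemma 2.** Let $P_t(H)=\varphi_t(e^{-H/2}We^{-H/2})$, $Q_t(H)=I-P_t(H)$ and
$$L_t(H)=\tfrac12(P_tHQ_t+Q_tHP_t).$$
For $\|H\|\le1/4$, with an absolute constant $C$,
$$\|P_t(H)-P_t\|\le C\|H\|,\qquad\|P_t(H)-P_t+L_t(H)\|_F\le C\|H\|\|H\|_F.$$
The trace of the self-adjoint operator $L_t$ on $\mathbb H_m$ is $\operatorname{Tr}P_t\operatorname{Tr}Q_t$.

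*Proof.* Since $Q_t=t(W+tI)^{-1}$,
$$Q_t(H)=e^{H/2}\big(I+Q_t(e^H-I)\big)^{-1}Q_te^{H/2}.$$
Expand in powers of $H$ and use $\|Q_t\|\le1$. The term of degree $k\ge1$ has spectral norm at most $c_k\|H\|^k$ and Frobenius norm at most $c_k\|H\|^{k-1}\|H\|_F$, where $\sum c_kx^k=e^x/(2-e^x)$. The linear term is $\frac12(HQ_t+Q_tH)-Q_tHQ_t=L_t(H)$. This proves both bounds.

The trace formula follows from the identity $\sum_iE_iXE_i=(\operatorname{Tr}X)I$ for an orthonormal basis $(E_i)$ of $\mathbb H_m$. ∎

**Lemma 3.** Let $X\in\mathbb H_k$ be invariant, and let $\mathcal F$ be a deterministic $f$-dimensional space of traceless matrices. Then
$$\mathbb E\|\Pi_{\mathcal F}X\|_F^2=\frac f{k^2-1}\mathbb E\|X^\circ\|_F^2$$
whenever the right side is finite. Without any moment assumption, $\|\Pi_{\mathcal F}X\|_F=O_P(\sqrt f/k)\|X\|_F$.

*Proof.* Unitary conjugation acts irreducibly on traceless Hermitian matrices, so the second moment operator of $X^\circ$ is scalar. This gives the identity. For the second assertion, apply it to $X/\|X\|_F$, with $0/0=0$, and use Markov's inequality. ∎

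**Lemma 4.** Let $W\succeq0$ be invariant, and let $n,p$ be as in (H). Let $\bar L_t$ act on $\mathcal T_0$ as multiplication by $a_m(t)(1-a_m(t))$, and on $\mathbb RI$ as multiplication by $\operatorname{Tr}(P_tQ_t)/m$. In the operator norm on $\mathcal T$,
$$\max_{t\in\{1,t_1,\dots,t_N\}}\|\Pi_{\mathcal T}L_t-\bar L_t\|=O_P(\delta).$$

*Proof.* Condition on the spectrum, so that $W=U\Lambda U^H$ with $U$ Haar. The mean of $L_t$ commutes with unitary conjugation. It is therefore scalar on $\mathbb RI$, with value $\operatorname{Tr}(P_tQ_t)/m$, and scalar on the traceless matrices. By the trace formula of Lemma 2, the second scalar is $a_m(1-a_m)+O(m^{-2})$.

For a unit $H\in\mathcal T$, the function $U\mapsto\operatorname{Tr}(HP_tHQ_t)$ has Lipschitz constant at most $4\|H\|\le C\delta$ in Frobenius norm. By [23, Corollary 17], an $\ell$-Lipschitz function of an $m\times m$ Haar unitary deviates from its mean by $x$ with probability at most $2\exp(-mx^2/12\ell^2)$.

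Take $x=C'\delta$ with $C'$ large. A union bound covers the $N+1$ values of $t$ and a $1/4$-net of the unit sphere of $\mathcal T$, which has at most $9^{Cm}$ points. The norm of a self-adjoint operator is at most twice the largest absolute value of its quadratic form on such a net. ∎

## APPENDIX C: CONVERGENCE OF THE CONDITIONAL SCORE

Here $W$ is given by (2), $m\to\infty$, $K/m\to c$, and $\nu$ is fixed. By the standard tail bound for the norm of a Gaussian matrix, $\|Z\|^2/m$ has bounded moments of every order, and $\mathbb E(\|Z\|^2/m-C_0)_+\to0$ for some constant $C_0$. By Jensen's inequality the same holds for
$$M_*=\mathbb E\big[\|Z\|^2/m\mid W,D\big].$$

**Lemma 5.** The function
$$\zeta(t)=m^{-2}\operatorname{Tr}(P_t\Xi_D)-a_m(t)(1-a_m(t))$$
satisfies $\mathbb E\zeta(t)=0$, $\sup_t\mathbb E\zeta(t)^2=O(1/m)$ and $\sup_t|t\zeta'(t)|=O_P(1)$.

*Proof.* Define $\zeta_0$ in the same way with $\Gamma$ in place of $\Xi_D$, so that $\zeta=\mathbb E[\zeta_0\mid W,D]$.

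The mean is given by an identity of Stein-Haff type [24]. Differentiate $\mathbb E\operatorname{Tr}(HP_t(-uH))$ at $u=0$, once by Lemma 2 and once through the Gaussian density. This yields
$$\mathbb E\operatorname{Tr}(HL_t(H))=\mathbb E[\operatorname{Tr}(HP_t)\operatorname{Tr}(H\Gamma)].$$
Summing over an orthonormal basis gives $\mathbb E[\operatorname{Tr}P_t\operatorname{Tr}Q_t]=\mathbb E\operatorname{Tr}(P_t\Gamma)$, that is, $\mathbb E\zeta_0=0$.

Replace $(z_k,\tau_k)$ by an independent copy. This changes $P_t$ by a matrix of rank at most two and norm at most one. Thus $\zeta_0$ changes by at most
$$m^{-2}\big(2\|\Gamma\|+\|z_k\|^2+\|z_k'\|^2\big)+2/m,$$
which has mean square $O(m^{-2})$. The Efron-Stein and Jensen inequalities give $\mathbb E\zeta^2\le\mathbb E\zeta_0^2=O(1/m)$.

Finally, $t\,\partial_tP_t=-P_tQ_t$ and $\|\Xi_D\|/m\le M_*+K/m$, which gives the derivative bound. ∎

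Lemma 5 identifies the score only against smooth test functions. The next lemma excludes oscillations between neighboring eigenvalues, which could otherwise carry more information.

**Lemma 6.** $m^{-3}\|\Xi_D\|_F^2\to\Phi$ in $L^1$.

*Proof.* *1) Monotonicity.* Given $D$, the matrix $Y=ZD^{1/2}/\sqrt m$ has density proportional to $\exp(-m\operatorname{Tr}(YD^{-1}Y^H))$. Write $W=U\Lambda U^H$, where $\Lambda$ contains the $K_0$ positive eigenvalues. Then $Y=U\Lambda^{1/2}O^H$ for a $K\times K_0$ matrix $O$ with orthonormal columns $o_i$.

Lebesgue measure is invariant under right multiplication by unitary matrices. Given $(W,D)$, the law of $O$ therefore has density
$$\exp\Big(-m\sum_i\lambda_io_i^HD^{-1}o_i-\Psi(\lambda)\Big)$$
with respect to the uniform law, where $\Psi$ is the logarithm of the normalizing constant. This density does not depend on the phases of the columns. Hence
$$\mathbb E[O^HD^{-1}O\mid W,D]=\operatorname{diag}(h_i),\qquad h_i=-m^{-1}\partial_i\Psi(\lambda)>0.$$

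The function $\Psi$ is convex and symmetric. Comparing its gradients at $\lambda$ and at a transposition of $\lambda$, as in the classical proof of Schur convexity, we get
$$(h_i-h_j)(\lambda_i-\lambda_j)\le0.$$
Also $h_i=h_j$ when $\lambda_i=\lambda_j$.

Since $ZZ^H/m=YD^{-1}Y^H$, its conditional mean is $U\operatorname{diag}(\lambda_ih_i)U^H$, and so $\lambda_ih_i\le M_*$. Define $h^{(m)}(x)=\max\{h_i:\lambda_i\ge x\}$, with $\max\emptyset=0$. Put $\xi_m(x)=xh^{(m)}(x)$ and $\xi_m(0)=0$. We have shown that
$$\frac{\Xi_D}m=\xi_m(W)-\frac KmI,\qquad0\le\xi_m\le M_*,\qquad h^{(m)}\text{ is nonincreasing}.\tag{22}$$

*2) Passage to the limit.* By Lemma 5 and (20), for every $j$,
$$\int(\xi_m-K/m)\varphi_{t_j}\,d\mu_m\to\int s\varphi_{t_j}\,d\mu\quad\text{in probability}.\tag{23}$$
Every subsequence has a further subsequence along which, almost surely, (23) holds for all $j$, $\mu_m\to\mu$, and eventually $M_*\le C_0+1$. Fix such an outcome.

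By (22) and Helly's selection theorem, any further subsequence contains one along which $h^{(m)}$ converges pointwise on $(0,\infty)$ to a nonincreasing function $h^\infty$. Put $\xi(x)=xh^\infty(x)$. By monotonicity, $\xi_m(x_m)\to\xi(x)$ whenever $x_m\to x$ and $x$ is a continuity point of $h^\infty$. The other points form a countable subset of $(0,\infty)$, which is $\mu$-null.

Since $\mu_m(\{0\})\to1-r=\mu(\{0\})$, the restrictions of $\mu_m$ to $(0,\infty)$ converge weakly to that of $\mu$. The extended continuous mapping theorem thus allows us to pass to the limit in integrals over $(0,\infty)$ of bounded continuous functions of $(x,\xi_m(x))$.

By (23) and Lemma 1, $\xi-c=s$ almost everywhere under $\mu$ on $(0,\infty)$. If $\mu$ has an atom at zero, then $c=r$, so $\xi_m(0)-K/m\to s(0)$ as well. Hence
$$m^{-3}\|\Xi_D\|_F^2=\int(\xi_m-K/m)^2d\mu_m\to\int s^2d\mu=\Phi.$$
The limit does not depend on the subsequences, so convergence holds in probability. The bound $(M_*+K/m)^2$ gives uniform integrability. ∎

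## APPENDIX D: THE LIMIT OF LARGE SAMPLE SUPPORT

**Lemma 7.** For every $\nu$, $\eta(c,\nu)\to1/\sigma_1$ as $c\to\infty$.

*Proof.* For $c\ge1$, formula (4) reads
$$\eta=\frac1{3c}+\frac43\int\frac{(\operatorname{Im}b)^2}{c}\,d\mu,\tag{24}$$
and the integrand is at most one.

The following estimates are uniform in the upper half-plane, and hence hold for almost all boundary values. Since $|q|\ge\tau|g|/(1+\tau|g|)$, (21) implies $g\to0$. Put $w=\sqrt c\,g$. For each fixed $L$, (21) gives
$$|w|^2\,\mathbb E[\tau^2\mathbf 1_{\tau\le L}]\le1+o(1),\tag{25}$$
so $w$ is bounded. For $f\in L^2(\nu)$, (21) and Cauchy-Schwarz also give
$$\big|\sqrt c\,\mathbb E[fq]-w\,\mathbb E[f\tau\mathbf 1_{\tau\le L}]\big|\le o(1)+\big(\mathbb E[f^2\mathbf 1_{\tau>L}]\big)^{1/2}.\tag{26}$$

If $\mathbb E\tau^2=\infty$, then (25) forces $w\to0$. Taking $f=1$ in (26) gives $b/\sqrt c\to0$, so $\eta\to0$.

Otherwise, normalize $\mathbb E\tau=1$. Taking $f=1$ and $f=\tau$ in (26) gives $b/\sqrt c=w+o(1)$ and $\sqrt c\,\mathbb E[\tau q]=\sigma_1w+o(1)$. With $u=(z-c)/\sqrt c$, equation (3) becomes
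$$\sigma_1w^2+uw+1=o(1).$$
For real $u$ in a bounded set, $\operatorname{Im}w$ therefore converges uniformly to $(4\sigma_1-u^2)_+^{1/2}/(2\sigma_1)$.

Under $\mu$, the variable $u$ has density $\operatorname{Im}w/\pi$. Its second moment is at most $\sigma_1$, as shown in the proof of Theorem 5(iii), so Chebyshev's inequality controls the tails in (24). We conclude that
$$\eta\to\frac4{3\pi}\int\frac{(4\sigma_1-u^2)_+^{3/2}}{8\sigma_1^3}\,du=\frac1{\sigma_1}.\qquad∎$$
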